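\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\m}{\mathbf m}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\Ltwo}{\mathcal L_2}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
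\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Hin}{\mathrm{Hin}}
\newcommand{\Per}{\mathrm{Per}}

\title{The Price of Flat Links in Robustly Learning Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning of single-index models under the squared loss, for distributions whose planar marginals are concentrated, anti-concentrated and anti-anti-concentrated. For monotone $b$-Lipschitz links with slope at least $a$ on the positive axis, Zarifis, Wang, Diakonikolas and Diakonikolas obtained approximation ratio $O((b/a)^4)$. They asked whether a constant ratio is possible when $a=0$. We show that it is not, even for a known biased ReLU, assuming that learning parity with noise is hard. We then identify what can be achieved instead. We give a polynomial-time improper learner that uses $\widetilde O(d)$ samples and has ratio $\widetilde O((b/a)^{2/5})$. For $a=0$ its error is $\widetilde O(\opt^{4/5})+\eps$. No efficient Statistical Query algorithm with subquadratic sample complexity improves either exponent. The learner rests on a form of alignment sharpness that comes from hinge-loss duality and needs no lower bound on the slope of the link.
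\end{abstract}

\section{Introduction}

A single-index model (SIM) is a function $\x\mapsto u(\w\cdot\x)$ in which both the vector $\w\in\R^d$ and the link $u:\R\to\R$ are unknown. When the label noise has mean zero, every monotone Lipschitz link can be learned efficiently \cite{KS09,KKSK11}. Adversarial label noise changes the picture. There is strong evidence that error $\opt+\eps$ is out of reach even for Gaussian data \cite{DKR23}, and that no constant-factor approximation is possible without distributional assumptions \cite{DKMR22}. The task is therefore to understand the best approximation ratio under mild assumptions.

\begin{problem}[Robustly Learning SIMs]
Let $\D$ be a distribution on $\R^d\times\R$ and let $\Ltwo(h)=\E_{(\x,y)\sim\D}[(h(\x)-y)^2]$. For a class $\mathcal F$ of links and $W>0$, let $\opt$ be the infimum of $\Ltwo$ over the functions $u(\w\cdot\x)$ with $u\in\mathcal F$ and $\|\w\|\le W$. A learner has \emph{ratio} $C$ if, given $\eps>0$ and i.i.d.\ samples from $\D$, it outputs with probability at least $2/3$ an efficiently evaluable $h$ with $\Ltwo(h)\le C\,\opt+\eps$. The link is \emph{known} if $\mathcal F$ is a singleton.
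\end{problem}

Constant ratios were first obtained for known links \cite{DKTZ22,WZDD23}. For unknown monotone $1$-Lipschitz links, \cite{GGKS23} achieved error $O(W\sqrt{\opt})+\eps$ for bounded labels under a second moment bound. Zarifis, Wang, Diakonikolas and Diakonikolas \cite{ZWDD24} then gave a proper learner with ratio $O((b/a)^4)$ under all well-behaved distributions (Definition~\ref{def:wb}). Here $b$ is the Lipschitz constant of the link and $a$ is a lower bound on its slope on the positive axis. They asked whether a constant ratio can be achieved for $a=0$, and noted that this was open even for a known link.

Later work suggested a positive answer. Under the Gaussian distribution, constant ratios are now known for biased ReLUs \cite{GV25}, for known monotone links \cite{ZWDD25} and for unknown monotone links \cite{WZDD25}. General halfspaces, which \cite{WZDD25} singled out as the obstacle to going further, have since been handled under log-concave distributions \cite{DKM26,Zhe26}. To our knowledge, nothing more was known for the class of distributions for which the question was posed.

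\begin{center}
\emph{Must the approximation ratio under well-behaved distributions grow with $b/a$?\\ If so, how fast?}
\end{center}

We show that it must grow polynomially. For learners that use a near-linear number of samples in $d$, as the learner of \cite{ZWDD24} does, we give an algorithm and a Statistical Query lower bound that meet at $(b/a)^{2/5}$.

\subsection{Overview of Results}

We use the distributions and links of \cite{ZWDD24}, and we allow $a=0$. Throughout, $d\ge2$.

\begin{definition}[Well-Behaved Distributions \cite{DKTZ20,ZWDD24}]\label{def:wb}
A distribution on $\R^d$ is \emph{$(L,R)$-well-behaved} if its projection onto each two-dimensional subspace has a density that is at most $e^{-L\|\z\|}/L$ at every point $\z$, and at least $L$ when $\|\z\|\le R$.
\end{definition}

The lower bound is imposed on a square in \cite{ZWDD24}, which changes $R$ by a factor of at most $\sqrt2$. Isotropic log-concave distributions are well-behaved with absolute constants \cite{LV07,DKTZ20}.

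\begin{definition}[Links]
For $b>0$ and $0\le a\le b$, the class $\U_{(a,b)}$ consists of the non-decreasing $b$-Lipschitz functions $u$ with $u(0)=0$ and $u(s)-u(s')\ge a(s-s')$ for all $s\ge s'\ge0$. We write $\kappa=b/a\in[1,\infty]$.
\end{definition}

\begin{theorem}[Main Algorithmic Result]\label{thm:alg}
Let the $\x$-marginal be $(L,R)$-well-behaved and let $\mathcal F=\U_{(a,b)}$. There is an algorithm that draws $N=\widetilde O(d)\,\poly(1+bW/\sqrt\eps)$ samples, runs in time $\poly(N)$, and with probability at least $2/3$ outputs $h$ with
\[
\Ltwo(h)\le O\big(K^{2/5}\log^2K\big)\,\opt+\eps,
\qquad K=2+\min\Big\{\frac ba,\ \frac{bW}{\sqrt{\opt}}\Big\}.
\]
The hidden constants depend only on $L$ and $R$, and the first term is read as zero if $\opt=0$. The hypothesis is a decision tree with halfspace tests.
\end{theorem}

The ratio thus drops from $\kappa^4$ to $\widetilde O(\kappa^{2/5})$. For arbitrary monotone Lipschitz links with $bW=1$ and $\opt\le1$, the error drops from $\opt^{1/2}$ to $\widetilde O(\opt^{4/5})$.

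Both exponents are matched in the Statistical Query (SQ) model \cite{Kea98}, where a query of tolerance $\tau$ corresponds to about $\tau^{-2}$ samples. In the next two theorems, ``well-behaved'' refers to suitable absolute constants $L,R$, and the learner may be improper.

\begin{theorem}[Matching Lower Bound]\label{thm:sq}
Let $\delta\in(0,1)$, let $\kappa$ be sufficiently large, and let $d\ge d_0(\kappa,\delta)$. There are a link $u\in\U_{(1/\kappa,1)}$ and a number $\eta=\Theta(\kappa^{-2})$ with the following property. Consider well-behaved instances with known link $u$, $W=2$ and $\opt\le\eta$. Any SQ algorithm that achieves
\[
\Ltwo(h)\le\frac{\kappa^{2/5}}{\log^2\kappa}\,\eta=\widetilde\Theta(\eta^{4/5})
\]
with probability $2/3$ on all of them makes $\exp(d^{\delta/3})$ queries or uses tolerance below $d^{-1+\delta}$.
\end{theorem}

The next theorem applies to every polynomial sample size. Its first part answers the question of \cite{ZWDD24} in the negative. By the \emph{LPN assumption} we mean that, for every constant noise rate in $(0,1/2)$, noisy parities on $n$ uniform bits cannot be distinguished from random labels in time $2^{O(\sqrt n\log n)}$. The best known running time is $2^{O(n/\log n)}$ \cite{BKW03}.

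\begin{theorem}[No Constant Ratio]\label{thm:hard}
Let $W=2$ and consider well-behaved marginals.
\begin{enumerate}
\item For the known link $u(s)=\max\{0,s-3\}$, no $\poly(d,1/\eps)$-time learner has constant ratio under the LPN assumption. The same holds unconditionally for SQ learners whose number of queries and inverse tolerance are $\poly(d,1/\eps)$.
\item For every $k$ there is $c>0$ such that no SQ learner whose number of queries and inverse tolerance are at most $(d\kappa/\eps)^k$ has ratio $O(\kappa^c)$ for $\U_{(1/\kappa,1)}$.
\end{enumerate}
\end{theorem}

These results have two limitations. Our learner is improper, whereas that of \cite{ZWDD24} is proper. Also, the matching lower bound covers only SQ algorithms with subquadratic sample complexity. For general polynomial-time algorithms we prove a barrier (Corollary~\ref{cor:barrier}): any exponent below $2/5$ would give a learner for $\gamma$-margin halfspaces that tolerates adversarial noise of rate $\gamma^{1-\Omega(1)}$. The known polynomial-time algorithms for that problem tolerate only $\gamma^{1-o(1)}$ \cite{LS11,BS12}.

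\subsection{Technical Overview}

\paragraph{Where the Exponent Comes From}
Consider a link with slope $a$ everywhere, except for one step of height and width $\gamma$ placed away from the origin. Definition~\ref{def:wb} allows about $\gamma^2$ probability mass to be arranged almost arbitrarily near this step, so we can place a $\gamma$-margin classification problem there. A $\gamma$ fraction of wrong labels is enough to hide its normal vector from the first three moments. These labels cost $\gamma^2\cdot\gamma^2\cdot\gamma=\gamma^5$, while failing to resolve the step costs $\gamma^4$. Erasing the signal in the rest of the distribution costs $a^2$. Taking $a^2=\gamma^5$ gives the ratio $1/\gamma=\kappa^{2/5}$. Most of our work goes into showing that no instance is worse.

\paragraph{Sharpness without Slope}
Alignment sharpness \cite{ZWDD24} bounds the misalignment between a candidate $\w$ and the target $\w^*$ by a computable residual. Its constant comes from lower bounds on the slope and on the density, and neither is available near our step. We obtain the constant from the failure of a convex surrogate.

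If the optimal hinge loss of a classification problem is $p$, duality produces a submeasure of mass $p$ on which every good linear separator is close to zero. Two good separators then confine this mass to a small parallelogram, and the density \emph{upper} bound forces them to be nearly parallel. So either the hinge minimizer is already accurate, or a linear program halves our distance to $\w^*$. Iterating turns noise rate $q$ into error $\widetilde O(q^{2/3})$. By comparison, soft-margin analyses of convex surrogates give $\widetilde O(q^{1/2})$ \cite{FCG21}.

\paragraph{Unknown Links and the Squared Loss}
We predict $y$ by binary search, with one classifier for each dyadic interval of labels. An interval is difficult when the link has a long flat stretch nearby, because a cheap change of label then creates a mistake far from the decision boundary. The flat stretches have small total length, so few intervals are difficult. For a $B$-Lipschitz link and any $\Lambda>1$, this yields error $O(\Lambda)\opt+\widetilde O(B^2/\Lambda^4)$. When $a>0$, we first estimate $\w^*$ and work inside thin slabs, which reduces $B$ to about $\kappa\sqrt{\opt}$. The best choice is then $\Lambda\approx\kappa^{2/5}$.

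\paragraph{Technical Comparison to Prior Work}
Localization in shrinking bands is due to \cite{ABL17}. The closest use of hinge optimality is by Diakonikolas, Iakovidis and Ma \cite{DIM26}. They observe that the target is small on the mistakes of a hinge minimizer, and they localize in rounds using anti-concentration in subspaces of logarithmic dimension. Only planar marginals are available to us, which leads to a different progress step and a polynomial loss. Reducing regression to classification \cite{LZ05} and estimating a direction by slicing the labels \cite{Li91} are classical ideas. Our lower bounds combine a new embedding with the moment matching of \cite{DKS17} and with polynomial approximation of parities, as in \cite{KKMS08,Dan16}.

\section{Preliminaries}

\paragraph{Notation}
Norms are Euclidean and logarithms are in base two. We write $t_\pm=\max\{\pm t,0\}$, and $\clip_Y(t)$ for the point of $[-Y,Y]$ closest to $t$. The length of an interval $J$ is $|J|$. Empirical averages are denoted by $\widehat\E$. The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ involve constants that depend only on $L$ and $R$, and $\widetilde O$ hides polylogarithmic factors. As usual, we disregard numerical precision.

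\paragraph{Probabilistic Facts}
For a well-behaved marginal and a unit vector $\bv$ we have $\pr[|\bv\cdot\x|>t]\lesssim e^{-ct}$. Hence, for every event $\mathcal E$ and every $K\ge2$,
\begin{equation}\label{eq:tail}
\E[|\bv\cdot\x|\,\1_{\mathcal E}]\lesssim(\pr[\mathcal E]+K^{-4})\log K .
\end{equation}

\begin{fact}[Uniform Convergence; see \cite{AB99}]\label{fact:vc}
Each of the following holds with probability at least $0.99$.
\begin{enumerate}
\item With $Cd/\beta^2$ samples, every intersection of at most six open or closed halfspaces has empirical frequency within $\beta$ of its probability.
\item Suppose $|y|\le Y$. With $d\,\poly(S,Y,1/\beta)$ samples, every decision tree with at most $S$ halfspace tests and leaf values in $[-Y,Y]$ has empirical squared loss within $\beta$ of its true loss.
\end{enumerate}
\end{fact}

\paragraph{Organization}
Section~\ref{sec:struct} proves the structural result and its deterministic consequences. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:lower} proves Theorems~\ref{thm:sq} and~\ref{thm:hard}.

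\section{Main Structural Result: Alignment Sharpness from Hinge Duality}\label{sec:struct}

In this section all measures have finite support, and all hidden constants are absolute. Fix a unit vector $\w^*$ and write $\w^\perp=\w-(\w\cdot\w^*)\w^*$.

\begin{definition}[Regular Measures]
Let $r\ge1$ and $\alpha\in(0,1)$. A measure $\mu$ on $\R^d$ of total mass at most one is \emph{$(r,\alpha)$-regular for $\w^*$} if:
\begin{enumerate}
\item[(R1)] $\int(\bv\cdot\x)^2\,\1\{|\bv\cdot\x|>r\}\,d\mu\le\alpha$ for all unit vectors $\bv$;
\item[(R2)] $\mu\{\w^*\cdot\x\in J,\ \w\cdot\x\in J'\}\le|J|\,|J'|/\|\w^\perp\|+\alpha$ for all intervals $J,J'$ and all $\w$ with $\w^\perp\ne0$.
\end{enumerate}
A measure on labeled points is regular if its $\x$-marginal is.
\end{definition}

Submeasures of a regular measure are regular. By (R1), the set $\{|\bv\cdot\x|>r\}$ has mass at most $\alpha$, and the integral of $|\bv\cdot\x|$ over it is at most $\alpha$. Applying (R2) with a unit vector orthogonal to $\w^*$ and $J'=[-r,r]$ then gives
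\begin{equation}\label{eq:slab}
\mu\{\w^*\cdot\x\in J\}\le2r|J|+2\alpha .
\end{equation}

For a measure $\nu$ on pairs $(\x,\sigma)\in\R^d\times\{\pm1\}$, define the optimal hinge loss and the perceptron loss by
\[
\Hin(\nu)=\min_{g\text{ affine}}\int(1-\sigma g(\x))_+\,d\nu,
\qquad
\Per_\nu(f)=\int(\sigma f(\x))_-\,d\nu .
\]
The first quantity is the value of a linear program. Its dual maximizes the mass of a measure $0\le\rho\le\nu$ subject to $\int\sigma g\,d\rho=0$ for all affine $g$. We call an optimal $\rho$ a \emph{balanced part} of $\nu$. It has mass $\Hin(\nu)$ and is efficiently computable. Since $|f|=\sigma f+2(\sigma f)_-$, every affine $f$ satisfies
\begin{equation}\label{eq:balanced}
\int|f|\,d\rho=2\,\Per_\rho(f)\le2\,\Per_\nu(f).
\end{equation}

\begin{proposition}[Alignment Sharpness of the Perceptron Loss]\label{prop:sharp}
Let $\nu$ be $(r,\alpha)$-regular for $\w^*$, with a balanced part $\rho$ of mass $p=\Hin(\nu)\ge4\alpha$. For any $f(\x)=\w\cdot\x-t$ and $f^*(\x)=\w^*\cdot\x-t^*$,
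\[
\|\w^\perp\|\ \le\ \frac{2^8}{p^3}\int|f|\,d\rho\int|f^*|\,d\rho
\ \le\ 2^{10}\,\frac{\Per_\nu(f)\,\Per_\nu(f^*)}{\Hin(\nu)^3}.
\]
\end{proposition}

\begin{proof}
Assume $\w^\perp\ne0$, and let $I=\int|f|\,d\rho$ and $I^*=\int|f^*|\,d\rho$. By Markov's inequality, the set where $|f|\le4I/p$ and $|f^*|\le4I^*/p$ has $\rho$-mass at least $p/2$. By (R2) its mass is at most $64II^*/(p^2\|\w^\perp\|)+p/4$. This proves the first inequality. The second follows from \eqref{eq:balanced}.
\end{proof}

\subsection{Learning a Single Threshold}

Algorithm~\ref{alg:cls} takes a unit vector $\w_0$ that is weakly correlated with $\w^*$. Its only role is to exclude the zero vector by a linear constraint.

\begin{algorithm}[ht]
\caption{Classification}\label{alg:cls}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\nu$, $\w_0$, $r$, $\alpha$. Set $f_0\equiv0$ and $\Delta_k=5\cdot2^{-k}$.
\FOR{$k=0,1,\dots,\lceil\log(5r^2/\alpha)\rceil$}
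\STATE Restrict $\nu$ to the band $Z_k=\{|f_k|\le2r\Delta_k\}$. Compute a hinge minimizer $g_k$ and a balanced part $\rho_k$ of the restriction. Let $p_k$ be the mass of $\rho_k$.
\STATE Record the two classifiers that equal $\sgn(g_k)$ on $Z_k$ and $\pm\sgn(f_k)$ elsewhere. If $p_k=0$, exit the loop.
\STATE Let $\bar\x=p_k^{-1}\int\x\,d\rho_k$. Let $\w$ minimize $\int|\w\cdot(\x-\bar\x)|\,d\rho_k$ subject to $\w\cdot\w_0=1$.
\STATE Set $f_{k+1}(\x)=\w\cdot(\x-\bar\x)/\|\w\|$.
\ENDFOR
\STATE \textbf{Return} the recorded classifier that misclassifies the least $\nu$-mass.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cls}
Let $\nu$ be $(r,\alpha)$-regular for $\w^*$ and let $|\w_0\cdot\w^*|\ge1/r$. Let $f^*(\x)=\w^*\cdot\x-t^*$ with $|t^*|\le5r$, and let $q\ge\nu\{\sigma f^*\le0\}+\alpha$. The output of Algorithm~\ref{alg:cls} misclassifies mass at most
\[
\min\Big\{\Hin(\nu),\ 65\big(q+(r^2q\,\Per_\nu(f^*))^{1/3}\big)\Big\}.
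\]
\end{lemma}

\begin{proof}
Since $Z_0=\R^d$, round $0$ gives the first bound. Put $V=\Per_\nu(f^*)$ and $p^*=64(q+(r^2qV)^{1/3})$. Call round $k$ \emph{valid} if, for some sign and some unit vector $\bv_k$,
\[
|\pm f_k(\x)-f^*(\x)|\le\Delta_k(|\bv_k\cdot\x|+r)\qquad\text{for all }\x .
\]
Round $0$ is valid with $\bv_0=\w^*$.

Consider a valid round. If $\x\notin Z_k$ and $|\bv_k\cdot\x|\le r$, then $\pm f_k(\x)$ and $f^*(\x)$ have the same sign. So one recorded classifier has error at most $q+p_k$. On $Z_k$ we have $|f^*|\le4\Delta_k\max\{r,|\bv_k\cdot\x|\}$. Together with \eqref{eq:balanced}, (R1) and \eqref{eq:slab}, this gives
\begin{equation}\label{eq:round}
I:=\int|f^*|\,d\rho_k\le\min\{2V,\ 8r\Delta_kq\},
\qquad p_k\le16r^2\Delta_k+3\alpha .
\end{equation}
If the last round is valid, then it has $p_k\le19\alpha\le p^*$. It therefore suffices to show that a valid round with $p_k>p^*$ is followed by a valid round.

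We have $|f^*(\bar\x)|\le I/p_k$, so $\int|\w^*\cdot(\x-\bar\x)|\,d\rho_k\le2I$. The vector $\w^*/(\w^*\cdot\w_0)$ is feasible in line 5, and every feasible vector has norm at least one. Hence $\int|f_{k+1}|\,d\rho_k\le2rI$. Let $\widehat\w=\w/\|\w\|$. Proposition~\ref{prop:sharp} and both bounds on $I$ in \eqref{eq:round} yield
\[
\|\widehat\w^\perp\|\le\frac{2^9rI^2}{p_k^3}\le\frac{2^{13}r^2qV}{p_k^3}\,\Delta_k\le\frac{\Delta_k}{32}.
\]
So for a suitable sign, $\pm\widehat\w-\w^*=\beta\bv$ with $\bv$ a unit vector and $0\le\beta\le\Delta_k/8$. By (R1), $|\bv\cdot\bar\x|\le r+\alpha/p_k\le2r$. By \eqref{eq:round}, $|f^*(\bar\x)|\le r\Delta_k/8$. Therefore
\[
|\pm f_{k+1}(\x)-f^*(\x)|=|\beta\,\bv\cdot(\x-\bar\x)-f^*(\bar\x)|\le\frac{\Delta_k}{2}(|\bv\cdot\x|+r),
\]
and round $k+1$ is valid.
\end{proof}

\subsection{From Thresholds to the Squared Loss}

We now turn to real-valued labels. Algorithm~\ref{alg:reg} performs a binary search with overlapping intervals. Because of the overlap, no classifier has to separate labels that are close to each other.

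\begin{algorithm}[ht]
\caption{Regression}\label{alg:reg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a measure $\mu$ on $\R^d\times\R$, and $\w_0$, $B>0$, $\Lambda>1$, $r$. Set $\alpha=\Lambda^{-5}$.
\STATE Let $\bar y$ be the mean label (zero if $\mu=0$), and let $y'=\clip_{2Br}(y-\bar y)$.
\STATE Let $D=\lceil2\log\Lambda\rceil$ and $\tau_j=2^{-j}Br$. A \emph{gap} is an open interval $G=(i\tau_j,(i+1)\tau_j)$ contained in $[-2Br,2Br]$, with $i\in\Z$ and $0\le j<D$.
\STATE For each gap $G$, let $\nu_G$ be the restriction of $\mu$ to $\{y'\notin G,\ \mathrm{dist}(y',G)\le2|G|\}$, labeled $\sigma=1$ if $y'$ is above $G$ and $\sigma=-1$ otherwise. Let $h_G$ be the output of Algorithm~\ref{alg:cls} on $\nu_G$.
\STATE Define $h(\x)=\bar y+\theta_D$, where $\theta_0=0$ and $\theta_{j+1}$ is given by the first case that applies:
\[
\theta_{j+1}=\begin{cases}
\theta_j+\tau_j&\text{if }h_{(\theta_j,\theta_j+\tau_j)}(\x)=1,\\
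\theta_j-\tau_j&\text{if }h_{(\theta_j-\tau_j,\theta_j)}(\x)=-1,\\
\theta_j&\text{otherwise.}
\end{cases}
\]
\STATE \textbf{Return} whichever of $h$ and the constant $\bar y$ has smaller squared loss under $\mu$.
\end{algorithmic}
\end{algorithm}

Each $h_G$ is a decision tree with at most four leaves, so the output has at most $16^D=O(\Lambda^8)$ leaves.

\begin{proposition}\label{prop:reg}
Let $\mu$ be $(r,\Lambda^{-5})$-regular for $\w^*$ and let $|\w_0\cdot\w^*|\ge1/r$. For every non-decreasing $B$-Lipschitz function $u$, the output $h$ of Algorithm~\ref{alg:reg} satisfies
\[
\int(h(\x)-y)^2\,d\mu\ \lesssim\ \Lambda\int(u(\w^*\cdot\x)-y)^2\,d\mu+\frac{B^2r^5}{\Lambda^4}.
\]
\end{proposition}

\begin{proof}
Write $s=\w^*\cdot\x$ and $E=\int(u(s)-y)^2\,d\mu+B^2\alpha$.

\medskip\noindent\textbf{Step 1: Normalizing the link.}
Let $\zeta=y-u(\clip_r(s))$, and let $\bar\zeta$ be its mean. By (R1), $\int\zeta^2\,d\mu\lesssim E$. The values of $u(\clip_r(s))$ lie in an interval of length $2Br$, so $|y-\bar y|\le2Br+|\zeta-\bar\zeta|$. Hence $\int(y-\bar y-y')^2\,d\mu\lesssim E$, and it suffices to bound $\int(\theta_D-y')^2\,d\mu$. Define
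\[
\tilde u(s)=\clip_{2Br}\big(u(\clip_r(s))-\bar y\big)+B\,(s-\clip_r(s)),
\qquad \xi=y'-\tilde u(s).
\]
The function $\tilde u$ is non-decreasing and $B$-Lipschitz, with slope $B$ outside $[-r,r]$. Since $|\xi|\le|\zeta|+B|s-\clip_r(s)|$, we have $\int\xi^2\,d\mu\lesssim E$.

\medskip\noindent\textbf{Step 2: The binary search.}
Let $e_G$ be the $\nu_G$-mass that $h_G$ misclassifies. Every labeled point starts with $|y'-\theta_0|\le2\tau_0$. Suppose $|y'-\theta_j|\le2\tau_j$, and the point is not a mistake for either gap used in step $j$. The three cases of line 5 then imply $y'>\theta_j$, $y'<\theta_j$ and $|y'-\theta_j|<\tau_j$, respectively. In each case $|y'-\theta_{j+1}|\le2\tau_{j+1}$.

A point with no mistakes therefore ends with error at most $2Br/\Lambda^2$. If its first mistake occurs in step $j$, its error is at most $4\tau_j$, because $|\theta_D-\theta_j|\le2\tau_j$. Thus
\begin{equation}\label{eq:search}
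\int(\theta_D-y')^2\,d\mu\le\frac{4B^2r^2}{\Lambda^4}+16\sum_G|G|^2e_G .
\end{equation}

\medskip\noindent\textbf{Step 3: Noise and flatness.}
Let $G$ be a gap with length $\tau$ and midpoint $m_G$. Choose $t_G$ with $\tilde u(t_G)=m_G$, and note that $|t_G|\le5r$. Put $f_G(\x)=s-t_G$ and
\[
n_G=\int\Big(\frac{4|\xi|}{\tau}\Big)^{3/2}\1\{|\xi|\ge\tau/4\}\,d\nu_G,
\qquad
\ell_G=\sup_{t\in\R}\frac{|t-t_G|}{(1+|\tilde u(t)-m_G|/\tau)^{3/2}} .
\]
The first quantity measures the noise at $G$, and the second measures the length of the flat stretches of $\tilde u$ near $G$. We claim that
\begin{equation}\label{eq:budgets}
\sum_G|G|^2n_G\lesssim E,
\qquad
\sum_{G:\,|G|=\tau}\ell_G\lesssim r\quad\text{for each }\tau .
\end{equation}

A point belongs to at most six of the measures $\nu_G$ at each scale. The geometric sum of $\tau^{1/2}|\xi|^{3/2}$ over the scales $\tau\le4|\xi|$ is $O(\xi^2)$. This proves the first bound.

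For the second, let $\lambda_k$ be the length of $\tilde u^{-1}([k\tau,(k+1)\tau))$ for $k\in\Z$, and let $G=(i\tau,(i+1)\tau)$. The segment between $t_G$ and $t$ is covered by the preimages with $|k-i|\le\frac12+|\tilde u(t)-m_G|/\tau$. Hence
\[
\ell_G\le2\sum_{k\in\Z}\lambda_k\,(1+|k-i|)^{-3/2}.
\]
Splitting each preimage at $\pm r$ gives $\lambda_k\le\lambda_k'+\tau/B$ with $\sum_k\lambda_k'=2r$. There are $4Br/\tau$ gaps of length $\tau$, so summing over $i$ proves \eqref{eq:budgets}.

\medskip\noindent\textbf{Step 4: The error at each gap.}
Every point of $\nu_G$ has $\sigma(y'-m_G)\ge\tau/2$. If $\sigma f_G<\tau/(4B)$, then $\sigma(\tilde u(s)-m_G)\le\tau/4$, and so $|\xi|\ge\tau/4$. If $\sigma f_G\le0$, monotonicity gives the stronger bound $|\xi|\ge\tau/2+|\tilde u(s)-m_G|$, and so $|f_G|\le\ell_G(4|\xi|/\tau)^{3/2}$. Consequently,
\[
\nu_G\{\sigma f_G<\tau/(4B)\}\le n_G,
\qquad \Per_{\nu_G}(f_G)\le\ell_Gn_G .
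\]

Suppose first that $\tau\ge Br/\Lambda$. Evaluating the hinge loss at $4Bf_G/\tau$ and using $\ell_G\lesssim r$, we get
\[
e_G\le\Hin(\nu_G)\le(1+4B\ell_G/\tau)\,n_G\lesssim\Lambda n_G .
\]
If instead $\tau<Br/\Lambda$, we apply Lemma~\ref{lem:cls} with $q=n_G+\alpha$, followed by the AM--GM inequality:
\[
e_G\lesssim q+(r^2\ell_Gq^2)^{1/3}\lesssim\Lambda(n_G+\alpha)+r^2\ell_G/\Lambda^2 .
\]
Finally, $\sum_G|G|^2\lesssim B^2r^2$. Together with \eqref{eq:budgets}, this gives
\[
\sum_G|G|^2e_G\lesssim\Lambda E+\Lambda\alpha B^2r^2+\Big(\frac{Br}{\Lambda}\Big)^2\frac{r^3}{\Lambda^2}.
\]
Since $\alpha=\Lambda^{-5}$, substituting into \eqref{eq:search} completes the proof.
\end{proof}

\section{Robust SIM Learning with Ratio $\widetilde O(\kappa^{2/5})$}\label{sec:alg}

We begin with some normalizations. By scaling the labels, assume $bW=1$ and $\eps\le1/2$. Fix a SIM with loss at most $\opt+\eps$, and write it as $u(s)$ with $s=\w^*\cdot\x$ and $\|\w^*\|=1$. The rescaled link $u$ lies in $\U_{(A,B)}$, where $B\le1$ and $A=B/\kappa$. (If the weight vector is zero, take $u\equiv0$ and $A=B=0$.)

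Clip the labels to $[-Y,Y]$, where $Y=C\log(1/\eps)$. The clipped label differs from both $y$ and $u(s)$ by at most $|y-u(s)|+(|u(s)|-Y)_+$, which has second moment $O(\opt+\eps)$. So, at the cost of a constant factor, we may assume $|y|\le Y$.

Let $\xi=y-u(s)$, and let $\eta$ be the smallest number $2^i\eps$ with $i\ge0$ and $\E[\xi^2]\le\eta$. Then $\eta\lesssim\opt+\eps$ and $\eta\lesssim Y^2$. In this section we write $K=K(\eta)=2+\min\{\kappa,\eta^{-1/2}\}$. Considering the two terms of the minimum shows that
\begin{equation}\label{eq:B}
B\le K\max\{A,\sqrt\eta\}.
\end{equation}
The algorithm uses three independent batches of $N=\widetilde O(d)\poly(1/\eps)$ samples. It tries all values of $\eta$ and of the other guessed quantities, and we analyze the correct guesses.

\subsection{Initialization}

Using the first batch, let $\mathcal W$ be the list of unit vectors in the directions of $\widehat\E[\x\1\{y>\theta\}]$ and $\widehat\E[\x\1\{y<\theta\}]$, for $\theta\in\sqrt\eta\,\Z\cap[-Y,Y]$. Zero vectors are omitted.

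\begin{lemma}[Coarse Direction]\label{lem:coarse}
Either $\E[y^2]\lesssim\eta\log K$, or with probability at least $0.99$ some $\w_0\in\mathcal W$ satisfies $|\w_0\cdot\w^*|\gtrsim1/\log K$.
\end{lemma}

\begin{proof}
We find one of the corresponding population means $\m$ with $|\w^*\cdot\m|\gtrsim\|\m\|/\log K$ and $|\w^*\cdot\m|\gtrsim K^{-4}$. This suffices, because its empirical version has mean squared error $O(d/N)$. By the density lower bound, $\E[s_+]\ge4c_0$ for a constant $c_0\in(0,1)$. Let $M$ be a large integer constant.

\medskip\noindent\textbf{Case 1:} $u(c_0)-u(-c_0)\ge M\sqrt\eta$.
Round $(u(c_0)+u(-c_0))/2$ toward zero to a grid point $\theta$. When $|\xi|<M\sqrt\eta/4$, the inequality $s>c_0$ implies $y>\theta$, and $s<-c_0$ implies $y<\theta$. Hence
\[
s\,\1\{y>\theta\}\ge s_+-c_0-|s|\,\1\{|\xi|\ge M\sqrt\eta/4\}.
\]
The last term has expectation $O(1/M)$ by Cauchy--Schwarz. So $\m=\E[\x\1\{y>\theta\}]$ satisfies $\w^*\cdot\m\ge2c_0$ and $\|\m\|\lesssim1$.

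\medskip\noindent\textbf{Case 2:} $u(c_0)-u(-c_0)<M\sqrt\eta$.
Now $A\lesssim\sqrt\eta$, so $B\lesssim K\sqrt\eta$ by \eqref{eq:B}. Suppose $\E[y_+^2]\ge C\eta\log K$ for a large constant $C$. The case of $y_-$ is symmetric. For $j\ge1$ let
\[
p_j=\pr[y>(M+j)\sqrt\eta],\qquad q_j=\pr[|\xi|>j\sqrt\eta].
\]
Then $\sum_jjp_j\gtrsim C\log K$ and $\sum_{j\le K^2}j(q_j+K^{-4})\le2$. Also $p_j\le\pr[|\xi|>j\sqrt\eta/2]+O(e^{-cj/K})$, so $\sum_{j>K^2}jp_j\lesssim1$. Thus some $j\le K^2$ has $p_j\ge C'(q_j+K^{-4})\log K$, where $C'$ grows with $C$.

Let $\theta=(M+j)\sqrt\eta$, which is below $Y$ since $p_j>0$, and let $\m=\E[\x\1\{y>\theta\}]$. If $y>\theta$ and $|\xi|\le j\sqrt\eta$, then $u(s)>M\sqrt\eta>u(c_0)$, and so $s>c_0$. By \eqref{eq:tail},
\[
\w^*\cdot\m\ge c_0(p_j-q_j)-O(\log K)(q_j+K^{-4})\ge c_0p_j/2,
\qquad \|\m\|\lesssim p_j\log K.\qedhere
\]
\end{proof}

When $A$ is large compared to $\sqrt\eta$, one linear program refines $\w_0$. Guess a power of two $\hat A\in(A/2,A]$. Let $\theta=\hat AR/8$ and $\tau=\sqrt{32\eta/(LR^2)}$, and define the slices $J_k=[\theta+k\tau,\theta+(k+1)\tau)$ for $k\ge0$. On the second batch, minimize
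\[
F(\w,\mathbf t)=\widehat\E\Big[\sum_k\1\{y\in J_k\}\,|\w\cdot\x-t_k|\Big]
\qquad\text{subject to }\w\cdot\w_0=1 .
\]
Let $\w_1$ be the unit vector in the direction of the optimal $\w$.

\begin{lemma}[Fine Direction]\label{lem:fine}
Suppose $\tau\le\theta$ and $|\w_0\cdot\w^*|\gtrsim1/\log K$. With probability at least $0.97$, one choice of sign gives $\|\pm\w_1-\w^*\|\le C_1\sqrt\eta\,\log K/\hat A$, for a constant $C_1$.
\end{lemma}

\begin{proof}
We first bound the optimal value. Let $t_k^*>0$ satisfy $u(t_k^*)=\theta+k\tau$, and suppose $y\in J_k$. If $s\ge0$, then $|s-t_k^*|\le(|\xi|+\tau)/A$. If $s<0$, then $|\xi|\ge y\ge\max\{\theta,At_k^*\}$. In both cases,
\[
|s-t_k^*|\le(|\xi|+\tau)/A+|s|\,|\xi|/\theta .
\]
The right side has expectation $O(\sqrt\eta/A)$. By Markov's inequality, $F(\w^*,\mathbf t^*)\lesssim\sqrt\eta/A$ with probability $0.99$. Dividing $(\w^*,\mathbf t^*)$ by $\w^*\cdot\w_0$ gives a feasible point of value $O(\sqrt\eta\log K/A)$.

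Feasible vectors have norm at least one, so it remains to show that $F(\w,\mathbf t)\gtrsim\|\w^\perp\|$ for all $(\w,\mathbf t)$. Write $\w^\perp=\beta\bv$ with $\beta>0$ and $\|\bv\|=1$. Call $k$ \emph{relevant} to $s$ if $J_k$ meets $[u(s)-\tau,u(s)+\tau]$. At most three indices are relevant to any $s$. Let $\mathcal E$ be the set of $\x$ such that
\[
s\in[R/4,R/2],\qquad|\bv\cdot\x|\le R/2,\qquad|\w\cdot\x-t_k|\ge\beta R/12\ \text{ for all $k$ relevant to $s$}.
\]
For fixed $s$, the last condition excludes values of $\bv\cdot\x$ of total length at most $R/2$. Hence $\pr[\mathcal E]\ge LR^2/8$.

The set $\mathcal E$ is a disjoint union of $\poly(1/\eps)$ intersections of at most six halfspaces. By Fact~\ref{fact:vc}, its empirical frequency is at least $LR^2/10$, simultaneously for all $(\w,\mathbf t)$. Also $\pr[|\xi|>\tau]\le LR^2/32$, so with probability $0.99$ this event has empirical frequency at most $LR^2/20$. A sample in $\mathcal E$ with $|\xi|\le\tau$ has $y\ge AR/4-\tau\ge\theta$. Its label thus lies in a relevant slice, and its term in $F$ is at least $\beta R/12$. Therefore $F(\w,\mathbf t)\gtrsim\beta$.
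\end{proof}

\subsection{Localization}

For constants $C_2,\dots,C_5$, each large in terms of the preceding ones, set
\[
B_0=C_3K\sqrt\eta\,\log K,\qquad\Lambda=K^{2/5}\log^2K,\qquad\alpha=\Lambda^{-5},\qquad r=C_5\log K .
\]
We define cells $S_j$, affine maps $T_j$ and a unit vector $\bar\w$ in one of two ways. The vector $\bar\w$ is used only in the analysis.

\paragraph{Global mode: $A\le C_2\sqrt\eta\log K$.}
Use a single cell $S_0=\R^d$, with $T_0$ the identity. Put $\Delta=1$, $\bar\w=\w^*$ and $\w_1=\w_0$. By \eqref{eq:B}, $B\le B_0$.

\paragraph{Local mode: $A>C_2\sqrt\eta\log K$.}
Lemma~\ref{lem:fine} applies. After guessing the sign, we have
\[
\|\w_1-\w^*\|\le\Delta:=C_1\sqrt\eta\,\log K/\hat A\le1/2 .
\]
For integers $j$ with $|j|\Delta\le Y$, define
\[
S_j=\{j\Delta\le\w_1\cdot\x<(j+1)\Delta\},\qquad
T_j(\x)=T\x-j\w_1,\qquad
T=\mathbf I+(\Delta^{-1}-1)\w_1\w_1^\top .
\]
The map $T_j$ stretches $S_j$ onto the slab $\{0\le\w_1\cdot\x<1\}$. The vector $T^{-1}\w^*$ has norm at most $\sqrt2\Delta$, and its inner product with $\w_1$ is at least $7\Delta/8$. Let $\bar\w$ be its normalization, so that $\bar\w\cdot\w_1\ge1/2$. Note that $\w^*\cdot\x$ and $(T^{-1}\w^*)\cdot T_j(\x)$ differ by a constant, and that $\sqrt2\Delta B\le B_0$ by \eqref{eq:B}.

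\medskip
In both modes, $|\bar\w\cdot\w_1|\ge1/r$, and $u(s)$ is a non-decreasing $B_0$-Lipschitz function of $\bar\w\cdot T_j(\x)$. Let $\mu_j$ be the measure that places weight $1/(C_4\Delta N)$ on $(T_j(\x),y)$ for each sample of the third batch with $\x\in S_j$.

\begin{lemma}\label{lem:regular}
With probability at least $0.97$, every $\mu_j$ is $(r,\alpha)$-regular for $\bar\w$.
\end{lemma}

\begin{proof}
Write $\tilde\x=T_j(\x)$. We first treat the population version $\bar\mu_j$ of $\mu_j$. For every unit vector $\bv$ and $t\ge0$,
\[
\pr[\x\in S_j,\ |\bv\cdot\tilde\x|\ge t]\lesssim\Delta e^{-ct}.
\]
This is immediate in global mode. In local mode, let $\bv'$ be the component of $\bv$ orthogonal to $\w_1$. Then $|\bv\cdot\tilde\x|\le1+|\bv'\cdot\x|$ on $S_j$, and we integrate the density bound in a plane containing $\w_1$ and $\bv'$. It follows that $\bar\mu_j$ has mass at most $1/2$ and that $\int((\bv\cdot\tilde\x)^2-r^2/2)_+\,d\bar\mu_j\le\alpha/4$.

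Next, let $\bv$ be a unit vector orthogonal to $\bar\w$. In local mode, the Gram determinant of $T\bar\w$ and $T\bv$ is
\[
1+(\Delta^{-2}-1)\big((\bar\w\cdot\w_1)^2+(\bv\cdot\w_1)^2\big)\ge\Delta^{-2}/4 .
\]
So in both modes the pair $(\bar\w\cdot\tilde\x,\bv\cdot\tilde\x)$ has density at most $2\Delta/L$. Thus $\bar\mu_j$ satisfies (R2) without the additive term.

Now apply Fact~\ref{fact:vc} with $\beta=\alpha\Delta/(8r^2)$, which is at least a fixed power of $\eps$ up to constants. This gives the mass bound and (R2) for $\mu_j$. By integrating tail probabilities, it also shows that the empirical mean of $\1_{S_j}\min\{(\bv\cdot\tilde\x)^2,r^2/2\}$ is at least its expectation minus $r^2\beta$, for all unit $\bv$.

With probability $0.99$, all samples have norm $O(\sqrt d\log(Nd))$. Apply the matrix Bernstein inequality \cite{Tro12} to the samples truncated at this norm, and take a union bound over the $\poly(1/\eps)$ cells. With probability $0.99$, this gives $\widehat\E[\1_{S_j}\tilde\x\tilde\x^\top]\preceq\E[\1_{S_j}\tilde\x\tilde\x^\top]+\beta\mathbf I$ for all $j$. Subtracting the previous estimate yields $\int((\bv\cdot\tilde\x)^2-r^2/2)_+\,d\mu_j\le\alpha/2$. Since $t^2\1\{|t|>r\}\le2(t^2-r^2/2)_+$, property (R1) follows.
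\end{proof}

\subsection{Testing and Proof of Theorem~\ref{thm:alg}}

\begin{algorithm}[ht]
\caption{SIM Learner}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw three batches and clip their labels. Let $\mathcal H$ contain the zero function.
\FOR{each $\eta=2^i\eps\le CY^2$, each $\w_0\in\mathcal W$, and each mode (in local mode, each power of two $\hat A\in[\sqrt\eps,1]$ with $\Delta\le1/2$, and each sign of $\w_1$)}
\STATE Run Algorithm~\ref{alg:reg} on $(\mu_j,\w_1,B_0,\Lambda,r)$ for every cell, obtaining $h_j$.
\STATE Add to $\mathcal H$ the function equal to $\clip_Y(h_j(T_j(\x)))$ on each $S_j$ and to zero elsewhere.
\ENDFOR
\STATE \textbf{Return} the member of $\mathcal H$ with the smallest loss on the third batch.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Algorithm~\ref{alg:main} solves $\poly(1/\eps)$ linear programs, and every member of $\mathcal H$ is a tree with $\poly(1/\eps)$ tests. By Fact~\ref{fact:vc}, all their empirical losses are within $\eps$ of their true losses. We show that some member has empirical loss $O(\Lambda\eta)$.

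If $\E[y^2]\lesssim\eta\log K$, the zero function works. Otherwise take the vector $\w_0$ of Lemma~\ref{lem:coarse} and the correct remaining guesses. By Markov's inequality, $\widehat\E[\xi^2]\lesssim\eta$ with probability $0.99$. Clipping the predictions does not increase the loss. We divide the samples into three groups.

First, there are $O(r/\Delta)$ cells with $|j|\Delta\le r$. By Lemma~\ref{lem:regular} and Proposition~\ref{prop:reg}, their contribution to the empirical loss is at most a constant times
\[
\sum_j\Delta\Big(\Lambda\int\xi^2\,d\mu_j+\frac{B_0^2r^5}{\Lambda^4}\Big)
\lesssim\Lambda\eta+\frac{K^2\eta\log^8K}{\Lambda^4}\lesssim\Lambda\eta .
\]

Second, cells with $|j|\Delta>r$ occur only in local mode. On such a cell, $h_j$ does at least as well as the mean label, and hence at least as well as the constant $u(j\Delta)$. On $S_j$ we have
\[
|y-u(j\Delta)|\le|\xi|+B\Delta+B\,|(\w^*-\w_1)\cdot\x| .
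\]
By Cauchy--Schwarz and Markov's inequality, with probability $0.99$ these cells together contribute $O(\eta+B^2\Delta^2\pr[|\w_1\cdot\x|>r-1]^{1/2})$. This is $O(\eta+B_0^2e^{-cr})=O(\eta)$.

Third, the samples outside all cells contribute $O(Y^2e^{-cY})=O(\eps)$ with probability $0.99$.

The failure probabilities sum to less than $1/3$, so the output has loss $O(\psi(\eta))$, where
\[
\psi(\eta)=\eta\,K(\eta)^{2/5}\log^2K(\eta).
\]
The function $K(\eta)$ is non-increasing and $K(\eta)\sqrt\eta$ is non-decreasing. Hence $\psi$ is subadditive, and non-decreasing up to a constant factor. It follows that $\psi(\eta)\lesssim\psi(\opt)+\psi(\eps)\lesssim\psi(\opt)+\sqrt\eps$. Running the algorithm with $c\eps^2$ in place of $\eps$ proves the theorem.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Embedding Margin Problems}

Call a distribution $Q$ on pairs $(\z,\sigma)\in\R^m\times\{\pm1\}$ a \emph{$(\gamma,q)$-instance} if it has two properties. First, $\E[\exp\|\z_V\|]\le100$ for the projection $\z_V$ onto any plane $V$. Second, some $\bv$ with $\|\bv\|\le1$ satisfies $\pr[\sigma\,\bv\cdot\z<\gamma]\le q$. Throughout this section $\gamma$ is sufficiently small, and
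\[
\lambda=\frac1{\log(1/\gamma)},\qquad\omega=\gamma\lambda,\qquad p=(\omega\lambda)^2,\qquad
E_0=p\omega^2,\qquad a_0=\sqrt{\gamma E_0}=\gamma^{5/2}\lambda^3 .
\]
For $0\le a\le a_0$, define a distribution $\D_{Q,a}$ on points $\x=(x_0,\x')\in\R^{1+m}$ and labels $y$ as follows.
\begin{itemize}
\item \emph{Bulk part, with probability $1-p$.} Draw $x_0$ uniformly from $[-\sqrt3,\sqrt3]$ and an independent $\x'\sim\mathcal N(0,\mathbf I)$. Set $y=ax_0$.
\item \emph{Planted part, with probability $p$.} Draw $(\z,\sigma)\sim Q$ and an independent $\g\sim\mathcal N(0,\mathbf I_{1+m})$. Set $\x=(3,\z)+\sqrt p\,\g$ and $y=ax_0+(1-a)\omega\1\{\sigma=1\}$.
\end{itemize}
Samples from $\D_{Q,a}$ can be simulated from samples of $Q$. Statistical queries can be simulated too, with the same tolerance. The link is
\[
u_a(s)=as+(1-a)\min\{\omega,(s-3+\omega/2)_+\}\in\U_{(a,1)} .
\]

\begin{lemma}[Embedding]\label{lem:embed}
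Let $Q$ be a $(\gamma,q)$-instance and let $\w^*=(1,\lambda\bv)$.
\begin{enumerate}
\item The $\x$-marginal of $\D_{Q,a}$ is well-behaved with absolute constants.
\item The function $u_a(\w^*\cdot\x)$ has loss $O(E_0(q+\gamma))$.
\item If $a=0$ and $\bv\cdot\z\le\gamma$ always, then $(\w^*\cdot\x-3)_+$ has loss $O(E_0(q+\lambda^2))$.
\item Every $h$ yields a randomized classifier with error at most $16\Ltwo(h)/E_0$ under $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The bulk is isotropic log-concave, so it satisfies both density bounds. At a point $\mathbf t$ of a plane $V$, the planted part adds density
\[
\frac1{2\pi}\E\exp\Big(-\frac{\|\mathbf t-(3,\z)_V\|^2}{2p}\Big)
\le\E\exp\big(-\|\mathbf t-(3,\z)_V\|\big)\le100e^3e^{-\|\mathbf t\|}.
\]
Here we used $\|(0,\z)_V\|\le\|\z_{V'}\|$, where $V'$ is a plane containing the projection of $V$ onto the last $m$ coordinates.

(2) Let $s=\w^*\cdot\x$. The difference $as-ax_0$ contributes $O(a^2)=O(\gamma E_0)$ to the loss. The remaining terms of $y$ and $u_a(s)$ differ by at most $\omega$. On the bulk they agree unless $\lambda\bv\cdot\x'>1$. On the planted part, $s-3=\lambda\bv\cdot\z+\omega\lambda\,\w^*\cdot\g$, so they agree whenever $\sigma\bv\cdot\z\ge\gamma$ and $|\w^*\cdot\g|\le1/(2\lambda)$. They therefore disagree with probability at most $pq+O(e^{-c/\lambda^2})\le p(q+\gamma)$.

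(3) The bulk contributes $O(e^{-c/\lambda^2})$. On the planted part, $|y-(s-3)_+|$ is at most $\omega\1\{\sigma\bv\cdot\z<\gamma\}+\omega\lambda|\w^*\cdot\g|$.

(4) Given $\z$, generate $\x$ as in the planted part, and predict $1$ exactly when $h(\x)-ax_0>(1-a)\omega/2$. Every mistake has $|h(\x)-y|\ge\omega/4$.
\end{proof}

\begin{corollary}[A Barrier for Polynomial Time]\label{cor:barrier}
Let $\delta\in(0,2/5)$. Suppose a $\poly(d,\kappa,1/\eps)$-time learner has ratio $O(\kappa^{2/5-\delta})$ for known links in $\U_{(1/\kappa,1)}$, with $W=2$ and well-behaved marginals. Then every $(\gamma,\gamma^{1-\delta})$-instance on the unit ball of $\R^m$ can be learned to error $O(\gamma^\delta)$ in time $\poly(m/\gamma)$.
\end{corollary}

\begin{proof}
Run the learner on $\D_{Q,a_0}$ with $\kappa=1/a_0$ and $\eps=\gamma E_0$. By Lemma~\ref{lem:embed}, the resulting classifier has error $O(\kappa^{2/5-\delta}\gamma^{1-\delta})=\widetilde O(\gamma^{3\delta/2})$.
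\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

A statistical query of tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function up to an adversarial error of at most $\tau$. The following argument is standard \cite{FGRVX17}.

\begin{lemma}\label{lem:sq}
Under $Q_0$, let $\sigma$ be uniform and independent of $\z$. Let $Q_1,\dots,Q_M$ have likelihood ratios $\ell_i$ with respect to $Q_0$. Suppose that under $Q_0$ these have variances at most $\chi$ and pairwise covariances at most $\tau^2/2$ in absolute value, where $\tau\le1/4$. Then any algorithm that makes at most $M\tau^2/(4\chi)-1$ queries of tolerance $\tau$ has, on some $Q_i$, classification error at least $1/4$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Suppose the expectation of a query $\phi$ differs from its $Q_0$-value by more than $\tau$ for $k$ indices $i$. Summing over these indices with suitable signs gives
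\[
k\tau\le\E_{Q_0}\Big[\phi\sum_i\pm(\ell_i-1)\Big]\le(k\chi+k^2\tau^2/2)^{1/2},
\]
so $k\le2\chi/\tau^2$. Let the oracle return the $Q_0$-value whenever it may, and regard the error of the output as one more query. For each fixing of the algorithm's coins, at least half of the $Q_i$ are consistent with all the $Q_0$-values. On these, the error is at least $1/2-\tau$. Averaging over the coins proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Choose $\gamma$ with $a_0=1/\kappa$, and let $m=d-1$. Put $\beta_2=(\gamma-4\gamma^3)/3$ and $\beta_1=2\gamma+2\beta_2$. Let $X_0$ take the values $2\gamma,-1,2$ with probabilities proportional to $1,\beta_1,\beta_2$. Its first and third moments vanish, because
\[
2\gamma-\beta_1+2\beta_2=0,\qquad8\gamma^3-\beta_1+8\beta_2=0 .
\]
Let $X$ be the sum of $X_0$ and an independent uniform variable on $[-\gamma,\gamma]$, and let $\varrho^2=\E[X^2]\le1$. Then $X/\varrho$ matches the first three moments of $\mathcal N(0,1)$. Moreover, $X$ has a bounded density, $|X|\le3$, and $\pr[X<\gamma]\le3\gamma$.

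For a unit vector $\bv$, define $Q_{\bv}$ by drawing $\sigma$ uniformly and setting $\z=\sigma(X\bv+\varrho\g)$, where $\g$ is a standard Gaussian on the orthogonal complement of $\bv$. This is a $(\gamma,3\gamma)$-instance. Under $Q_0$, let $\z\sim\mathcal N(0,\varrho^2\mathbf I)$ be independent of $\sigma$.

The likelihood ratio of $Q_{\bv}$ is $\ell(\sigma\bv\cdot\z/\varrho)$ for a bounded function $\ell$. Its variance $\chi$ depends only on $\gamma$, and the Hermite coefficients of $\ell$ of degrees $1,2,3$ vanish. As in \cite{DKS17}, the Hermite expansion shows that the ratios for $\bv$ and $\bv'$ have covariance at most $\chi|\bv\cdot\bv'|^4$ in absolute value.

A random choice gives $M=\lfloor\exp(m^{\delta/2}/5)\rfloor$ unit vectors with pairwise inner products at most $m^{-1/2+\delta/4}$ in absolute value. For large $d$, Lemma~\ref{lem:sq} therefore applies with $\tau=d^{-1+\delta}$ and rules out $\exp(d^{\delta/3})$ queries.

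By Lemma~\ref{lem:embed}, each $\D_{Q_{\bv},a_0}$ has $\opt\le\eta:=C\gamma E_0=C\kappa^{-2}$ for the link $u_{a_0}$. On one of these distributions, the algorithm has loss at least $E_0/64=\eta/(64C\gamma)$ with probability at least $1/2$. Since $1/\gamma\gtrsim\kappa^{2/5}/\log^{6/5}\kappa$, this exceeds the stated bound for large $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\mathbf t$ be uniform on $\{\pm1\}^n$, let $\chi_S(\mathbf t)=\prod_{i\in S}t_i$, and let $\sigma$ be $\chi_S(\mathbf t)$ flipped with probability $q_0$. For an even integer $D$ with $2\le D\le n$, put
\[
H=(6en/D)^D,\qquad\gamma=H^{-2},\qquad\z=H^{-1}\big(\chi_{S'}(\mathbf t)\big)_{|S'|\le D}.
\]
The vector $\z$ has at most $H$ coordinates and norm at most one. It can be computed without knowing $S$.

\begin{lemma}\label{lem:parity}
The pair $(\z,\sigma)$ is a $(\gamma,q)$-instance with $q=q_0+2e^{-(D-2)^2/(2n)}$. The vector $\bv$ can be chosen so that $\bv\cdot\z\le\gamma$ always.
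\end{lemma}

\begin{proof}
Fix an odd integer $j_0$ within distance one of $(|S|-D)/2$, and define
\[
j=|\{i\in S:t_i=-1\}|-j_0,\qquad P(\mathbf t)=-\sum_{i=0}^D(-2)^i\binom ji .
\]
Then $P$ is a polynomial of degree at most $D$. If $0\le j\le D$, it equals $-(-1)^j=\chi_S(\mathbf t)$. By Hoeffding's inequality, $j$ lies outside this range with probability at most $2e^{-(D-2)^2/(2n)}$.

We next show that $P\le1$ everywhere. For $j<0$, every term of the sum is positive. For $j>D$, Taylor's formula with integral remainder and the evenness of $D$ give
\[
(-1)^j+P(\mathbf t)=-(D+1)\binom j{D+1}\int_{-1}^1(1+x)^Dx^{j-D-1}\,dx\le0 .
\]
Finally, $|j|\le n+1$, so $|P|\le2^D\sum_{i\le D}\binom{3n}i\le H$. Let $\bv$ be the vector of Fourier coefficients of $P/H$. By Parseval's identity $\|\bv\|\le1$, and $\bv\cdot\z=\gamma P(\mathbf t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
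Let $Q$ be the instance of Lemma~\ref{lem:parity}, and let $\eps=\gamma E_0$. The quantities $d$, $1/\eps$ and $1/a_0$ are all at most $H^{O(1)}$.

For the first part, run a learner with constant ratio $C$ on $\D_{Q,0}$. By parts (3) and (4) of Lemma~\ref{lem:embed}, we obtain a classifier with error $O(C(q+\lambda^2))$. Choose a small constant $q_0>0$, and let $D$ be about a large constant times $\sqrt n$. For large $n$ the error is then below $1/10$, and the running time is $H^{O(1)}=2^{O(\sqrt n\log n)}$. On random labels every classifier has error $1/2$. Estimating the error on fresh samples thus distinguishes the two cases, which contradicts the LPN assumption.

For SQ learners take $q_0=0$. The $2^n$ likelihood ratios $1+\sigma\chi_S$ have variance one and are pairwise uncorrelated. By Lemma~\ref{lem:sq}, no algorithm achieves error below $1/4$ with probability $2/3$ using $2^{n/4}$ queries of tolerance $2^{-n/4}$. This completes the first part.

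For the second part, keep $q_0=0$, put $\kappa=1/a_0$, and let $D=2\lceil\beta n\rceil$. Then $H=2^{O(\beta\log(1/\beta))n}$. For a small constant $\beta=\beta(k)$, we thus have $(d\kappa/\eps)^k\le2^{n/4}$. Both $q$ and $\gamma$ are exponentially small in $n$, so $q+\gamma\le\kappa^{-2c}$ for some $c=c(k)>0$. By parts (2) and (4) of Lemma~\ref{lem:embed}, a learner with ratio $O(\kappa^c)$ on $\D_{Q,a_0}$ would give classification error $O(\kappa^{-c})$. This contradicts the bound of the previous paragraph.
\end{proof}

\section{Conclusion}

Under well-behaved distributions, the approximation ratio for learning SIMs cannot be made independent of $b/a$. With a near-linear number of samples, our algorithm and our SQ lower bound meet at ratio $(b/a)^{2/5}$, and at error $\opt^{4/5}$ when $a=0$, up to logarithmic factors. The algorithm handles unknown links and the lower bound uses a known one, so knowing the link does not help in this regime. Two questions remain open. One is whether a proper learner can achieve the same ratio. The other is whether the exponent $2/5$ remains optimal for arbitrary polynomial sample sizes. By Corollary~\ref{cor:barrier}, a negative answer to the second would be a polynomial improvement in the noise tolerance of learning large-margin halfspaces.

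\begin{thebibliography}{FGRVX17}
\small
\bibitem[AB99]{AB99} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[ABL17]{ABL17} P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\bibitem[BKW03]{BKW03} A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 2003.
\bibitem[BS12]{BS12} A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. \emph{NeurIPS}, 2012.
\bibitem[Dan16]{Dan16} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem[DIM26]{DIM26} I. Diakonikolas, G. Iakovidis, and M. Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.
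\bibitem[DKM26]{DKM26} I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem[DKMR22]{DKMR22} I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. \emph{AISTATS}, 2022.
\bibitem[DKR23]{DKR23} I. Diakonikolas, D. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[DKTZ20]{DKTZ20} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}, 2020.
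\bibitem[DKTZ22]{DKTZ22} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. \emph{COLT}, 2022.
\bibitem[FCG21]{FCG21} S. Frei, Y. Cao, and Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. \emph{ICML}, 2021.
\bibitem[FGRVX17]{FGRVX17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem[GGKS23]{GGKS23} A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. \emph{NeurIPS}, 2023.
\bibitem[GV25]{GV25} A. Guo and A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. \emph{COLT}, 2025.
\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
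\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem[KKSK11]{KKSK11} S. Kakade, V. Kanade, O. Shamir, and A. Kalai. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem[KS09]{KS09} A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem[Li91]{Li91} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 1991.
\bibitem[LS11]{LS11} P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NeurIPS}, 2011.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[LZ05]{LZ05} J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. \emph{AISTATS}, 2005.
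\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[WZDD23]{WZDD23} P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas. Robustly learning a single neuron via sharpness. \emph{ICML}, 2023.
\bibitem[WZDD25]{WZDD25} P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670, 2025.
\bibitem[Zhe26]{Zhe26} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
\bibitem[ZWDD24]{ZWDD24} N. Zarifis, P. Wang, I. Diakonikolas, and J. Diakonikolas. Robustly learning single-index models via alignment sharpness. \emph{ICML}, 2024. arXiv:2402.17756.
\bibitem[ZWDD25]{ZWDD25} N. Zarifis, P. Wang, I. Diakonikolas, and J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. \emph{COLT}, 2025.
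\end{thebibliography}

\end{document}
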